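# A Threshold at Ratio 2 for Online k-means with Irrevocable Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online $k$-means clustering in which points of $\mathbb{R}^d$ arrive one at a time, and each must be placed in a cluster immediately and permanently. The algorithm is given an upper bound $\xi$ on the optimal cost with $k$ clusters. We ask how many clusters it needs to achieve cost $\alpha\xi$, for a constant $\alpha>1$. Adaptive sampling gives $O(k\log n)$ clusters when $\alpha$ is a large constant. We prove the following, for randomized algorithms, in expectation, and for inputs fixed in advance.

1. For every $\alpha>1$, $O(k\log k)$ clusters suffice. For every $\alpha>2$, $O(k)$ clusters suffice. Neither bound depends on the number of points or on the dimension. Both extend to data with $z$ outliers, if $O(z)$ points may be discarded.
2. For every $\alpha<2$, $O(k)$ clusters do not suffice. Thus 2 is the exact threshold for a linear number of clusters.
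3. For every $\alpha<3/2$, $\Omega(k\log k)$ clusters are necessary, which matches our upper bound. The hard instances come from algebraic-geometry codes.

## 1. Introduction

In $k$-means clustering, we split a set of points into $k$ parts, and each point pays its squared distance to the mean of its part. When all the data is available, constant factor approximations can be computed efficiently (Kanungo et al., 2004). Many applications, however, must act on a point when it arrives, for instance by attaching a news article to a story. An online algorithm then needs more than $k$ clusters to stay within a constant factor of the optimum. The basic question is how many more.

**Online model.** We use the model of Liberty et al. (2016). An arriving point either joins an existing cluster or starts a new one, and it never moves afterwards. The algorithm pays the $k$-means cost of its final partition. Building on Meyerson (2001), Liberty et al. obtain a constant factor approximation with $O(k\log n)$ clusters, given the number of points $n$ and a constant factor estimate of the optimum. Moseley et al. (2023) study metric $k$-median with exactly $k$ clusters and a given bound on the optimum. They achieve the ratio $O(k^53^k)$ and prove a lower bound of $\Omega(k)$ for deterministic algorithms.

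Our starting point is the work of Bhaskara and Ruwanpathirana (2020). In their model the centers are chosen irrevocably, and the points are assigned at the end. Given a good guess $\xi$ for the optimum, they obtain a constant factor approximation with $O(k\log n)$ centers, and they extend this to data with outliers. They also show that in tree metrics a factor of $\log n$ is unavoidable, even for $k=1$. Moshkovitz (2019) proves related bounds.

That lower bound uses a single cluster that drifts away from every center chosen so far. Such an instance is trivial if assignments are irrevocable and centers are not. This raises the question of what overhead irrevocable assignments force when $\xi$ is known, and how close to the optimum they allow us to get. We show that every constant ratio above 1 is attainable with no dependence on $n$. A different logarithm appears in its place: $\log k$, and only for ratios up to 2.

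A ratio of $1+\epsilon$ is also known for *consistent* clustering (Chan et al., 2025). There the centers may be changed a limited number of times, and earlier points are reassigned for free.

### 1.1. Our results

Throughout, the input does not depend on the random choices of the algorithm. We write OPT for the optimal cost with $k$ clusters.

**Theorem 1** *Let $k\ge1$, $\epsilon\in(0,1)$ and a positive number $\xi\ge\mathrm{OPT}$ be given. There are randomized online algorithms A and B with the following guarantees, in expectation.*

1. *Algorithm A has cost at most $2\,\mathrm{OPT}+\epsilon\xi$ and uses $O(k/\epsilon^7)$ clusters.*
2. *Algorithm B has cost at most $\mathrm{OPT}+\epsilon\xi$ and uses $O(k\log(2k)/\epsilon^9)$ clusters.*

*Neither needs to know $n$, and both run in polynomial time for fixed $\epsilon$.*

We have not optimized the powers of $\epsilon$. Unlike the sampling algorithms cited above, ours remember the past points. If $\xi$ is smaller than OPT, doubling costs a factor of $O(1+\log(\mathrm{OPT}/\xi))$ in the number of clusters (Section 5).

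**Clustering with outliers.** Let $\mathrm{OPT}_z$ be the least $k$-means cost that can be reached by deleting at most $z$ points. The algorithm may now mark an arriving point as an outlier. Marks are permanent, and marked points pay nothing.

**Theorem 2** *Suppose that $z$ is also given, and that we only have $\xi\ge\mathrm{OPT}_z$. Then Theorem 1 holds with $\mathrm{OPT}_z$ in place of $\mathrm{OPT}$, for algorithms that mark $O(z/\epsilon)$ points.*

**Lower bounds.** Both the factor 2 in Algorithm A and the factor $\log k$ in Algorithm B are necessary.

**Theorem 3** *Fix $\alpha\in(1,2)$. Consider a randomized online algorithm that is told $k$, $n$ and the exact value of $\mathrm{OPT}$, and has expected cost at most $\alpha\,\mathrm{OPT}$ on every Euclidean input. Let $K$ be its worst-case expected number of clusters.*

1. *For every constant $c<2-\alpha$ and all sufficiently large $k$, we have $K\ge k(\log k)^{c}$.*
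2. *If $\alpha<3/2$, then $K=\Omega_\alpha(k\log k)$.*

No limit on time or memory is assumed. For constant $\alpha$, the number of clusters needed for cost $\alpha\xi$ is therefore as follows.

| Ratio | Number of clusters |
|---|---|
| $\alpha>2$ | $\Theta(k)$ |
| $3/2\le\alpha<2$ | between $k(\log k)^{2-\alpha-o(1)}$ and $O(k\log k)$ |
| $1<\alpha<3/2$ | $\Theta(k\log k)$ |

We do not determine the exact order for $3/2\le\alpha\le2$.

## 2. Notation and outline

Input points are counted with multiplicity. The points *up to* $x$ are $x$ and those that arrived before it. For a finite set $A$ with mean $\mu_A$, we write

$$\mathrm{cost}(A)=\min_c\sum_{x\in A}\|x-c\|^2=\sum_{x\in A}\|x-\mu_A\|^2=\frac1{|A|}\sum_{\{x,y\}\subseteq A}\|x-y\|^2 .$$

Let $S$ be an optimal set of at most $k$ centers. Let $c(x)$ be a point of $S$ closest to $x$, and let $\delta(x)=\|x-c(x)\|$. A *scale* is an integer power of 2.

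We use nested nets $S_s\subseteq S$, one for each scale $s$. For sufficiently small $s$, set $S_s=S$. Let $S_{2s}$ be a maximal subset of $S_s$ with pairwise distances greater than $2s$. Every point of $S$ is then within $2s$ of $S_s$.

**Lemma 4** *Let $\lambda\ge1$ be a power of 2. There are at most $2k\log_2(2\lambda)$ pairs $(c,s)$ such that $c\in S_s$ and another point of $S_s$ lies within $\lambda s$ of $c$.*

The proof is in Appendix A.

### 2.1. Outline of the paper

Section 3 proves Theorem 1. Sections 4 and 5 use it as a black box to handle outliers and a guess that is too small. Section 6 proves Theorem 3 and can be read on its own.

In Section 3 we assume that $\epsilon\le1/16$ is a power of 2, and we prove additive error $O(\epsilon\xi)$. Dividing $\epsilon$ by a constant gives the stated bounds.

## 3. The online algorithms

Set $f=\epsilon^4\xi/k$ and $\Lambda=2^{11}/\epsilon$. The *scale* $r(x)$ of an input point $x$ is the smallest scale $r$ such that at least $f/r^2$ of the points up to $x$ lie within distance $r$ of $x$. This is a variant of the radius of Mettu and Plaxton (2003). It has the following property:

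$$\text{a ball of radius } s/4 \text{ contains fewer than } 4f/s^2 \text{ points of scale } s. \tag{1}$$

Otherwise the last of these points would have had scale at most $s/2$.

We say that $x$ and $y$ *touch* if $\|x-y\|\le3(r(x)+r(y))$.

> **Algorithm 1: Online assignment**
>
> **Input:** points arriving online; $k,\xi,\epsilon$; an opening rule with a parameter $\zeta$.
>
> Maintain *groups*, each with an *anchor*, a *main cluster* and a *spare cluster*. Also maintain *open centers*, each with its own cluster. When $x$ arrives:
>
> 1. If $x$ touches no anchor, it starts a new group as its anchor. Otherwise, let $a$ be an anchor of smallest scale among those that $x$ touches. Add $x$ to the group of $a$. If $r(x)\le r(a)/16$, then $x$ replaces $a$ as the anchor.
> 2. Call $x$ *quiet* if at most $5f/r(x)^2$ of the points up to $x$ have scale $r(x)$ and lie within $\Lambda r(x)$ of $x$. Otherwise call it *crowded*.
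> 3. If $x$ is quiet, put it in the main cluster of its group.
> 4. If $x$ is crowded, *sample* it with probability $p_x=\min(1,r(x)^2/\zeta)$.
>    - If $x$ is sampled, make it a singleton cluster and pass it to the opening rule, which may open new centers.
>    - If not, put $x$ in the cluster of the nearest open center, provided one lies within $64r(x)$. Otherwise put it in the spare cluster of its group.

**Description of Algorithm 1.** The anchors follow drifting clusters, as the moving pivots of Moseley et al. (2023) do. This removes the dependence on $n$, but it loses a constant factor where several optimal clusters overlap. Step 2 sets aside the points that need a more accurate treatment. We will show that these occupy few combinations of location and scale, so we can afford fixed centers for them.

Algorithms A and B differ only in the opening rule. Scales, groups and the set of crowded points do not depend on any random choices.

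### 3.1. Groups and quiet points

**Lemma 5** *There are at most $k+\xi/f$ groups. Every point $x$ is within $64r(x)$ of the final anchor of its group.*

**Proof** A replacement moves an anchor $a$ by at most $3\cdot\frac{17}{16}r(a)$, and it divides the scale by at least 16. Hence all later anchors of the group lie within $3.4\,r(a)$ of $a$. This gives the second claim for points that become anchors. If $x$ joins the group of $a$ without replacing $a$, then $r(a)\le8r(x)$. Its distance to the final anchor is then at most $3r(x)+6.4\,r(a)\le64r(x)$.

Next we show that the balls of radius $2r(p)$ around the final anchors $p$ are disjoint. Fix two groups, and consider the last moment at which their anchors $a,b$ do not touch. Such a moment exists, because they do not touch when the later group is created. If neither anchor is replaced afterwards, we are done.

Otherwise, say that $a$ is replaced first. Its replacement touches $b$, so Step 1 implies $r(a)\le r(b)$. From then on, the first group has an anchor of scale less than $r(b)$. A replacement for $b$ would have to touch that anchor, so Step 1 would not have chosen $b$. Thus the final anchors are $b$ and some $a'$ with $r(a')\le r(b)/16$, and

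$$\|a'-b\|>3r(a)+3r(b)-3.4\,r(a)\ge2.6\,r(b)>2r(a')+2r(b).$$

At most $k$ of these disjoint balls meet $S$. If the ball around $p$ does not, then the points within $r(p)$ of $p$ contribute at least $f$ to OPT. So there are at most $\xi/f$ such balls. ■

**Lemma 6** *The total cost of the main clusters is at most $\sum_{x\text{ quiet}}\delta(x)^2+O(\epsilon\xi)$.*

**Proof** For a group with final anchor $p$, use $c(p)$ as the center of the main cluster. A quiet point $x$ of the group pays $e^2$, where

$$e=\|x-c(p)\|\le\delta(x)+2\|x-p\|\le\delta(x)+128\,r(x).$$

The points with $e\le(1+\epsilon)\delta(x)$ have total excess $O(\epsilon\xi)$. Consider any other quiet point $x$. It satisfies $e-\delta(x)\ge\epsilon e/2$. Let $s$ be the scale with $\epsilon e/32<s\le\epsilon e/16$. Then

$$r(x)\ge s/16,\qquad \|c(p)-c(x)\|\ge8s,\qquad e<32s/\epsilon .$$

Choose $c,c'\in S_s$ within $2s$ of $c(x)$ and $c(p)$, respectively. They are distinct, and both lie within $e+2s\le64s/\epsilon$ of $x$. We attribute $x$ to the pair $(c,s)$. By Lemma 4 with $\lambda=128/\epsilon$, only $O(k\log(1/\epsilon))$ pairs occur.

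Fix a pair $(c,s)$ and a scale $\rho\ge s/16$. The points of scale $\rho$ attributed to this pair are within $128s/\epsilon\le\Lambda\rho$ of one another. The last of them is quiet, so there are at most $5f/\rho^2$ of them. Summing over $\rho$, the pair receives $O(f/s^2)$ points, each of which pays $O(s^2/\epsilon^2)$. The total over all pairs is $O(kf\epsilon^{-2}\log(1/\epsilon))=O(\epsilon\xi)$. ■

### 3.2. Crowded points

Let $x$ be a crowded point of scale $s$ with $\delta(x)\le64s$. Fix a point $c\in S_{\epsilon s}$ within $2\epsilon s$ of $c(x)$, and call $(c,s)$ the *site* of $x$. Then

$$\|x-c\|\le65s\qquad\text{and}\qquad\|x-c\|^2\le\delta(x)^2+O(\epsilon s^2). \tag{2}$$

Crowded points with $\delta(x)>64r(x)$ have no site. Sites are used only in the analysis.

**Lemma 7** *The number of distinct sites is $N=O(k/\epsilon^4)$. Moreover, $\sum_{x\text{ crowded}}r(x)^2=O(\xi)$.*

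**Proof** Call a site $(c,s)$ *isolated* if no other point of $S_{\epsilon s}$ is within $8\Lambda s$ of $c$. By Lemma 4, only $O(k\log(1/\epsilon))$ sites are not isolated.

Let $(c,s)$ be isolated. It is the site of a crowded point, so more than $5f/s^2$ points of scale $s$ lie within $2\Lambda s$ of $c$. By (1), more than $f/s^2$ of them are farther than $s/4$ from $c$. Every point of $S$ is either within $2\epsilon s$ of $c$ or farther than $7\Lambda s$ from it. So each of these input points has $\delta\ge s/8$, and together they contribute at least $f/64$ to OPT.

Different isolated sites use disjoint sets of points, because they have different scales or centers more than $8\Lambda s$ apart. Hence at most $64\xi/f=64k/\epsilon^4$ sites are isolated.

For the second claim, the points with $\delta(x)\ge r(x)/8$ contribute at most $64\xi$ to the sum. Any other crowded point has a site $(c,s)$ and lies within $s/4$ of $c$. By (1), these points contribute at most $4fN=O(\xi)$. ■

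Let $T$ be the number of sampled points. Lemma 7 gives $\mathbb{E}[T]=O(\xi/\zeta)$. By Lemma 5, the number of clusters is at most $O(k/\epsilon^4)+T$ plus the number of open centers.

For a crowded point $x$, let $\ell(x)$ be the smaller of $(64r(x))^2$ and the squared distance to the nearest center that is open when $x$ arrives. We center each spare cluster at the final anchor of its group. By Lemma 5, the clusters of crowded points then cost at most $\sum_{x:\,p_x<1}\ell(x)$.

**Lemma 8** *Let $\alpha\in\{1,2\}$. Suppose that some points with sites are declared* bad*, where the status of $x$ depends only on the input and on the sampling decisions before $x$. Suppose also that, conditioned on those decisions, every point with a site that is not bad satisfies*

$$\mathbb{E}[\ell(x)]\le\alpha\,\delta(x)^2+O(\epsilon\,r(x)^2).$$

*If $Z$ is the number of sampled bad points, the expected cost is at most $\alpha\,\mathrm{OPT}+O(\epsilon\xi+\zeta\,\mathbb{E}[Z])$.*

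**Proof** Quiet points are covered by Lemma 6. A crowded point without a site has $\ell(x)\le\delta(x)^2$. By Lemma 7, the error terms $O(\epsilon r(x)^2)$ add up to $O(\epsilon\xi)$. A bad point with $p_x<1$ has $\ell(x)\le64^2\zeta p_x$. Finally, $\mathbb{E}[\sum_{x\text{ bad}}p_x]=\mathbb{E}[Z]$, because the status of $x$ is fixed before its coin is tossed. ■

### 3.3. Ratio 2 with O(k) clusters

**Rule A.** Set $\zeta=\epsilon^7\xi/k$, and open a center at every sampled point.

**Proof [of Theorem 1, part 1]** Declare a point $x$ with site $(c,s)$ bad if no earlier sampled point $y$ satisfies $\|x-y\|^2\le2\|x-c\|^2+2\epsilon s^2$. By (2), Lemma 8 applies with $\alpha=2$.

Split the sampled bad points of a site into $O(1/\epsilon)$ classes, in each of which $\|x-c\|^2$ varies by at most $\epsilon s^2$. If $y$ precedes $x$ in a class, then

$$2\langle x-c,y-c\rangle=\|x-c\|^2+\|y-c\|^2-\|x-y\|^2<-\epsilon s^2 .$$

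For a class of $m$ points, this gives $0\le\|\sum_x(x-c)\|^2\le65^2ms^2-\binom m2\epsilon s^2$, so $m=O(1/\epsilon)$. Hence $Z=O(N/\epsilon^2)$ and $\zeta Z=O(\epsilon\xi)$. The expected number of clusters is $O(k/\epsilon^4)+2\,\mathbb{E}[T]=O(k/\epsilon^7)$. ■

### 3.4. Ratio 1 + ε with O(k log k) clusters

To go below 2, we use averages of a few sampled points as centers, in the manner of the perceptron algorithm and of Bădoiu and Clarkson (2003). There are too many such averages to open them all. We choose among them by the weight doubling method for online set cover (Alon et al., 2009).

**Rule B.** Set $\zeta=\epsilon^8\xi/(k\log_2(2k))$ and $h=1+\lceil(2/\epsilon)\ln(65/\epsilon)\rceil$. Let $y_1,y_2,\dots$ be the sampled points. Every nonempty set $I$ of at most $h$ indices defines a *candidate* $w_I$ by

$$w_{\{i\}}=y_i,\qquad w_{I\cup\{i\}}=(1-\epsilon)w_I+\epsilon y_i\quad\text{for } i>\max I .$$

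A candidate starts with weight $\prod_{i\in I}(i+1)^{-2}$, and it draws an independent exponential random variable of mean 1. It is opened once $\ln(1/\epsilon)$ times its weight reaches this variable.

When a crowded point $x$ arrives, sort the existing candidates by distance from $x$, breaking ties in a fixed way. Let $P(x)$ be the longest prefix of this list whose total weight is at most 1. If $x$ is sampled, double the weights in $P(x)$, and then create the candidates whose last point is $x$.

**Proof [of Theorem 1, part 2]** The initial weights sum to less than 2, and each doubling step adds at most 1. The weights depend only on the sampling decisions. So the expected number of open centers is at most $(2+\mathbb{E}[T])\ln(1/\epsilon)$, which gives the bound on the number of clusters. There are at most $(n+1)^h$ candidates, which gives the running time.

For the analysis, each site $(c,s)$ keeps an index set $I$, initially empty. Declare a point $x$ with this site bad in either of two cases:

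- (i) $I$ is empty, or $(1-\epsilon)\|x-w_I\|^2>\|x-c\|^2+\epsilon s^2$;
- (ii) case (i) fails, and $w_I\in P(x)$.

When a point of type (i) is sampled, add its index to $I$. After the first addition, $\|w_I-c\|\le65s$. Each later addition changes $w=w_I$ into $w'=(1-\epsilon)w+\epsilon x$, and

$$\|w'-c\|^2=(1-\epsilon)\|w-c\|^2+\epsilon\|x-c\|^2-\epsilon(1-\epsilon)\|x-w\|^2<(1-\epsilon)\|w-c\|^2-\epsilon^2s^2 .$$

If there are $j\ge1$ later additions, then $65^2(1-\epsilon)^j>\epsilon^2$. Hence $|I|\le h$ at all times, and $w_I$ is indeed a candidate.

When a point of type (ii) is sampled, the weight of $w_I$ doubles. This weight starts at $(T+1)^{-2h}$ or more, and it is doubled only while it is at most 1. A site uses at most $h$ candidates, so $Z=O(Nh^2\log(T+2))$. By concavity of the logarithm,

$$\zeta\,\mathbb{E}[Z]=O\big(\zeta Nh^2\log(\mathbb{E}[T]+2)\big)=O\big(\epsilon^2\log^3(1/\epsilon)\,\xi\big)=O(\epsilon\xi).$$

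Now let $x$ be a point with site $(c,s)$ that is not bad. Since (i) fails, (2) gives $\|x-w_I\|^2\le\delta(x)^2+O(\epsilon s^2)$. Since $w_I\notin P(x)$, the candidates within distance $\|x-w_I\|$ of $x$ have total weight greater than 1. Given the sampling decisions, the probability that none of them is open is at most $\epsilon$. Therefore

$$\mathbb{E}[\ell(x)]\le\|x-w_I\|^2+64^2\epsilon s^2\le\delta(x)^2+O(\epsilon s^2).$$

Lemma 8 with $\alpha=1$ completes the proof. ■

## 4. Clustering with outliers

We place a density filter in front of Algorithm 1. Im et al. (2020) use a filter of this kind offline.

**Proof [of Theorem 2]** Assume $z\ge1$, and set $\tau^2=\epsilon\xi/(4z)$ and $z'=17z/\epsilon$. Mark $x$ if at most $z'/k$ of the points up to $x$ lie within $\tau$ of it.

Let $S$ attain $\mathrm{OPT}_z$. At most $z+4\xi/\tau^2\le z'$ points are farther than $\tau/2$ from $S$. At most $z'/k$ marked points lie within $\tau/2$ of any one center, as we see by considering the last of them. So at most $2z'$ points are marked.

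Let $S'$ be a maximal set of unmarked points that are more than $2\tau$ from $S$ and from one another. The balls of radius $\tau$ around them are disjoint. Each contains more than $z'/k$ points, all farther than $\tau$ from $S$. Thus $|S'|<k$.

Every unmarked point is within $2\tau$ of $S\cup S'$. Hence the unmarked points can be served by $2k$ centers at cost at most $\mathrm{OPT}_z+4\tau^2z=\mathrm{OPT}_z+\epsilon\xi$. The filter is deterministic, so Theorem 1 applies to the unmarked points with parameters $2k$ and $2\xi$. Dividing $\epsilon$ by 4 finishes the proof. ■

## 5. When the guess is too small

**Corollary 9** *Suppose there are no outliers, and let $\xi_0>0$ be arbitrary. Expected costs $(2+\epsilon)\mathrm{OPT}+\epsilon\xi_0$ and $(1+\epsilon)\mathrm{OPT}+\epsilon\xi_0$ are attainable online. The expected numbers of clusters are those in parts 1 and 2 of Theorem 1, multiplied by $O(\max(1,\log(\mathrm{OPT}/\xi_0)))$.*

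**Proof** After each arrival, run a deterministic constant factor approximation on the points so far. If its cost exceeds the current guess, double the guess until this is no longer so. Then restart Algorithm 1 with fresh clusters, beginning with the new point.

Each run has a valid guess, and the optima of the runs add up to at most OPT. The guesses grow geometrically, and the last is $O(\max(\xi_0,\mathrm{OPT}))$. Summing Theorem 1 over the runs and rescaling $\epsilon$ gives the claim. ■

## 6. Lower bounds

Our instances arrive in $L$ stages. Each stage is a coset of a linear code, and a good offline cluster takes one point from every stage. The points that could appear in a given stage are far apart, so a center is close to only a few of them. Each stage also depends on a fresh random bit, so a center soon stops being useful.

The letters $r,s,w$ and $I$ of Section 3 play no role here, and we reuse some of them.

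**Definition 10** *An $(L,r,t)$-family in $\mathbb{F}_q^D$ consists of a linear code $C$ and vectors $a_j(\sigma)$, for $j\in[L]$ and $\sigma\in\{0,1\}^L$, with the following properties.*

- *(a) For each $\sigma$, the vectors $a_1(\sigma),\dots,a_L(\sigma)$ are supported on a common set of $r$ coordinates.*
- *(b) $a_j(\sigma)-a_j(\sigma')\in C$ if and only if $\sigma$ and $\sigma'$ agree in their first $j$ bits.*
- *(c) For each $j$, distinct elements of $Y_j=\bigcup_\sigma(a_j(\sigma)+C)$ have Hamming distance at least $t$.*

### 6.1. From families to hard instances

**Lemma 11** *Let $1<\alpha<\beta$. Suppose there is an $(L,r,t)$-family with $r\ge1$, $t\ge\beta r$ and $|C|\le k$. Then any algorithm as in Theorem 3 has $K=\Omega_{\alpha,\beta}(kL)$.*

**Proof** Map $y\in\mathbb{F}_q^D$ to $\Phi(y)=(e_{y_1},\dots,e_{y_D})/\sqrt2\in\mathbb{R}^{qD}$, where the $e_i$ are the standard basis vectors of $\mathbb{R}^q$. Squared distances then equal Hamming distances. Let $\kappa=\lfloor k/|C|\rfloor$, and represent each word $y$ by the $\kappa$ points $(\Phi(y),i\sqrt t)$, for $i\in[\kappa]$.

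*The instance.* Choose $\sigma$ uniformly at random. In stage $j$, present the points that represent $a_j(\sigma)+C$, in lexicographic order. This gives $n=\kappa|C|L\ge kL/2$ points.

For each $y\in C$ and each $i$, form a cluster from the $i$th copies of $y+a_1(\sigma),\dots,y+a_L(\sigma)$. By (a), its pairwise squared distances are at most $r$. Hence the optimum is at most $\xi:=nr/2$.

To make the optimum exactly $\xi$, append $k+1$ more points. Place them at an optimal center, and spread them along a line until the optimum, which varies continuously and tends to infinity, reaches $\xi$. The information given to the algorithm in advance is now independent of $\sigma$. The extra points cannot lower its cost or its number of clusters, so we ignore them.

*Reduction to fixed centers.* Fix the coins of the algorithm, and let $K_\sigma$ be its number of clusters. Choose $\gamma$ such that $1/\gamma$ is an integer and $(1-\gamma)^2(1-2\gamma)\beta>\alpha$. Put $b=2/\gamma^2$.

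Cut each cluster, in arrival order, into batches of $b$ points. The last batch may be smaller. Whenever a batch is filled, *record* the mean of all the points in that cluster so far. At most $n/b$ means are recorded.

Call a point $x$ *late* if its cluster had at least $1/\gamma$ full batches before $x$ arrived. Let $\mu(x)$ be the last mean recorded for that cluster before $x$. At most $2K_\sigma/\gamma^3$ points are not late.

Let $B$ be a batch of late points, and let $A$ be the part of the cluster that precedes it. Then $|B|\le\gamma|A|$, so

$$\mathrm{cost}(A\cup B)-\mathrm{cost}(A)=\mathrm{cost}(B)+\frac{|A|\,|B|}{|A|+|B|}\|\mu_A-\mu_B\|^2\ge(1-\gamma)\sum_{x\in B}\|x-\mu_A\|^2 .$$

The algorithm therefore pays at least $(1-\gamma)\sum_{x\text{ late}}\|x-\mu(x)\|^2$.

*Each mean serves few points.* Say that $x$ is *close* to $\mu$ if $\|x-\mu\|^2<(1-\gamma)t/2$. By (c), any $m$ distinct points that represent words of $Y_j$ have cost at least $(m-1)t/2$. So at most $1/\gamma$ such points are close to any given $\mu$.

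By (b), everything that happens through stage $i$ is determined by $\sigma_1,\dots,\sigma_i$. Also by (b), given these bits, a fixed point appears in a stage $j\ge i$ with probability at most $2^{i-j}$. Thus a mean recorded in stage $i$ is close to at most $2/\gamma$ subsequent points, in conditional expectation.

It follows that the expected number of late points $x$ that are close to $\mu(x)$ is at most $(n/b)(2/\gamma)=\gamma n$. Averaging over the coins as well, the expected cost is at least

$$(1-\gamma)^2\,\frac t2\left((1-\gamma)n-\frac{2K}{\gamma^3}\right).$$

If $K\le\gamma^4n/2$, this exceeds $\alpha\xi$. Hence $K>\gamma^4kL/4$. ■

### 6.2. Constructing the families

We need many words of weight $r$ in one coset of a code whose distance is well above $r$. As for the locally dense codes of Dumer et al. (2003), counting provides them. We then multiply such a word by functions of increasing degree. This keeps it within its support, while revealing more and more of its syndrome.

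Say that $U\subseteq\mathbb{F}_q^w$ *branches* on the coordinates $i_1<\dots<i_L$ if it contains vectors $v_\sigma$, for $\sigma\in\{0,1\}^L$, with the following property. Whenever $\sigma$ and $\sigma'$ first differ in bit $l$, the vectors $v_\sigma$ and $v_{\sigma'}$ first differ in coordinate $i_l$. The next lemma is a $q$-ary form of order shattering (Anstee et al., 2002). Its proof is in Appendix A.

**Lemma 12** *Every nonempty $U\subseteq\mathbb{F}_q^w$ branches on some $L$ coordinates with $|U|\le2^wq^L$.*

We recall some standard facts about function fields (Stichtenoth, 2009, Chapters 1 and 2). Take a function field over $\mathbb{F}_q$ of genus $g$, with distinct rational places $Q,P_1,\dots,P_D$. Let $\mathcal L_m$ be the space of functions that have no pole except at $Q$, where the pole order is at most $m$. Pole orders add under multiplication. For $u\in\mathbb{F}_q^D$, write

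$$\langle u,\varphi\rangle=\sum_iu_i\varphi(P_i),\qquad \varphi u=(\varphi(P_i)u_i)_{i\in[D]},\qquad C_m=\{u:\langle u,\varphi\rangle=0\ \text{ for all }\varphi\in\mathcal L_m\}.$$

The Riemann–Roch theorem gives the following.

- **(F1)** $\dim\mathcal L_m\le m+1$. For each $m\ge2g$ there is a function $\varphi_m\in\mathcal L_m$ of pole order exactly $m$, and $\mathcal L_m=\mathcal L_{m-1}\oplus\mathbb{F}_q\varphi_m$.
- **(F2)** Every nonzero word of $C_m$ has weight at least $m-2g+2$.

When $g=0$, one can take $\mathcal L_m$ to be the polynomials of degree at most $m$, and $\varphi_m=X^m$.

**Lemma 13** *Let $0<\theta<1$, $1<\beta<1+\theta$ and $\eta=(1+\theta-\beta)/20$. Suppose that $q^\eta\ge4$, that a function field as above exists, and that the integer $r$ satisfies $(g+1)/\eta\le r\le Dq^{-\theta}$. Then there is an $(L,r,t)$-family in $\mathbb{F}_q^D$ with $t\ge\beta r$ and $L\ge\eta^2r$.*

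**Proof** Put $w=\lceil\eta r\rceil$, so that $g<w\le2\eta r$. Put $m_0=\lceil\beta r\rceil+5w$. Let $N_m$ be the number of cosets of $C_m$ that contain a word of weight $r$. By (F1),

$$N_{m_0}\le q^{m_0+1}\le q^{(\beta+14\eta)r}.$$

For $m\ge2r+2g$, (F2) shows that distinct words of weight $r$ lie in distinct cosets. For such $m$,

$$N_m=\binom Dr(q-1)^r\ge(q^{1+\theta}/2)^r\ge q^{(1+\theta-\eta)r}\ge q^{5\eta r}N_{m_0}.$$

Starting from $m_0$, we reach such an $m$ in at most $2/\eta$ steps of length $w$. Hence there is an $m\ge m_0$ with $N_{m+w}\ge q^{2\eta^2r}N_m$. Fix this $m$.

By averaging, in some coset of $C_m$ the words $u$ of weight $r$ give at least $q^{2\eta^2r}$ distinct vectors

$$\big(\langle u,\varphi_{m+1}\rangle,\dots,\langle u,\varphi_{m+w}\rangle\big).$$

Since $2^w\le q^{\eta^2r}$, Lemma 12 shows that these vectors branch on coordinates $i_1<\dots<i_L$ with $L\ge\eta^2r$. We thus obtain words $u_\sigma$ of weight $r$ such that, if $\sigma$ and $\sigma'$ first differ in bit $l$,

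$$u_\sigma-u_{\sigma'}\in C_{m+i_l-1}\setminus C_{m+i_l}. \tag{3}$$

Define

$$C=C_{m-2g},\qquad a_j(\sigma)=\varphi_{2g+i_j}\,u_\sigma .$$

Property (a) is immediate. For (b) and (c), let $\sigma,\sigma'$ first differ in bit $l$, and let $v=u_\sigma-u_{\sigma'}$. For every $\varphi$ we have

$$\langle a_j(\sigma)-a_j(\sigma'),\varphi\rangle=\langle v,\varphi\,\varphi_{2g+i_j}\rangle. \tag{4}$$

*Property (b).* Suppose $l>j$. For $\varphi\in\mathcal L_{m-2g}$, the product in (4) lies in $\mathcal L_{m+i_j}\subseteq\mathcal L_{m+i_l-1}$. By (3), the value in (4) is zero, so the difference lies in $C$.

Suppose instead that $l\le j$. Take $\varphi=\varphi_{m-2g-i_j+i_l}$, whose index lies between $2g$ and $m-2g$. The product in (4) has pole order exactly $m+i_l$. By (3) and (F1), the value in (4) is nonzero, so the difference does not lie in $C$.

*Property (c).* For $\varphi\in\mathcal L_{m-2g-w}$, the product in (4) lies in $\mathcal L_m$, so the value is zero. Since also $C\subseteq C_{m-2g-w}$, the set $Y_j$ lies in a single coset of $C_{m-2g-w}$. By (F2), its minimum distance is at least $m-4g-w+2\ge\beta r$. ■

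**Proof [of Theorem 3]** *Part 1.* We may assume $c>0$. Choose $\theta$ with $\alpha-1<\theta<1-c$, and $\beta$ with $\alpha<\beta<1+\theta$. Let $q$ be the largest power of 2 with $q^q\le k$, so that $q=\Omega(\log k/\log\log k)$.

Use the rational function field, with $g=0$ and $D=q$, and set $r=\lfloor q^{1-\theta}\rfloor$. For large $k$, Lemma 13 gives a family with $|C|\le q^q\le k$ and $L=\Omega(q^{1-\theta})$. Since $1-\theta>c$, Lemma 11 gives $K\ge k(\log k)^c$ for large $k$.

*Part 2.* Choose $\theta$ with $\alpha-1<\theta<1/2$, and $\beta$ with $\alpha<\beta<1+\theta$. Let $\eta$ be as in Lemma 13. We use the tower of Garcia and Stichtenoth (1996). For every prime power $p$ and every $i\ge1$, it provides a function field over $\mathbb{F}_{p^2}$ with genus at most $p^i$ and at least $(p-1)p^i$ rational places.

Set $q=p^2$, $D=(p-1)p^i-1$ and $r=\lfloor Dp^{-2\theta}\rfloor$. Since $2\theta<1$, we can fix $p$, depending only on $\alpha$, so that $q^\eta\ge4$ and $r\ge(p^i+1)/\eta$ for every $i$. Lemma 13 then gives a family with $L=\Omega_\alpha(D)$.

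For large $k$, take the largest $i$ with $q^D\le k$. Consecutive values of $D$ differ by a factor of at most $2p$, so $D=\Omega_\alpha(\log k)$. Lemma 11 gives $K=\Omega_\alpha(k\log k)$. ■

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 4

Fix $s$, and let $E_s$ be the set of points of $S_s$ that have another point of $S_s$ within $\lambda s$. For each point of $E_s\cap S_{2\lambda s}$, choose one such neighbor. The points of $S_{2\lambda s}$ are more than $2\lambda s$ apart. So the chosen neighbors are distinct, and none of them belongs to $S_{2\lambda s}$. This gives

$$|E_s|\le2\,|S_s\setminus S_{2\lambda s}|.$$

The nets are nested, so each point of $S$ lies in $S_s\setminus S_{2\lambda s}$ for at most $\log_2(2\lambda)$ scales $s$. Summing over $s$ proves the lemma. ■

### A.2. Proof of Lemma 12

We show by induction on $w$ that $|U|\le\sum_Jq^{|J|}$, where $J$ ranges over the sets of coordinates on which $U$ branches. The lemma follows, since the sum has at most $2^w$ terms.

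For $w=0$ we have $|U|=1$, and $U$ branches on the empty set. For $w\ge1$, split $U$ by its first coordinate into at most $q$ nonempty parts. For $J\subseteq\{2,\dots,w\}$, let $m_J$ be the number of parts that branch on $J$. The induction hypothesis gives $|U|\le\sum_Jm_Jq^{|J|}$.

If $m_J=1$, then $U$ branches on $J$, which accounts for the term $q^{|J|}$. If $m_J\ge2$, then two of the parts together show that $U$ branches on $\{1\}\cup J$. This accounts for the term $m_Jq^{|J|}\le q^{|J|+1}$, and completes the induction. ■
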